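\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}

\title{\bf Koopman spectral measures of smooth chaos and the Szeg\H o condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which measures occur as Koopman spectral measures of chaotic H\"older observables of smooth systems, an observable being called chaotic if its time series has positive entropy. For a $C^{1+\beta}$ map with any invariant probability measure on a compact invariant set, we prove that every such scalar observable satisfies the Szeg\H o condition: the logarithm of its spectral density is integrable. No mixing or hyperbolicity is assumed, and the state space may be a separable Banach space if the derivative is compact. Thus a chaotic signal has power at almost every frequency, and the residual of the Hankel Dynamic Mode Decomposition stays bounded away from zero however many delays are used. Conversely, every measure satisfying the Szeg\H o condition is the spectral measure of a finite-valued stationary process of positive entropy, and hence of a chaotic $C^\infty$ observable of an iterate of the cat map. The invariant measure in this construction lives on a horseshoe, and it can be chosen ergodic when the prescribed spectral measure is absolutely continuous.
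\end{abstract}

\section{Introduction}
A broad band in the power spectrum has served as the experimental signature of chaos since the work of Gollub and Swinney~\cite{GS}; see also~\cite{ER}. In operator language, the power spectrum of an observable $f$ is its spectral measure $\mu_f$ with respect to the Koopman operator. Korda, Putinar and Mezi\'c~\cite{KPM} showed how to extract the atoms and the density $\rho_f$ of this measure from data using the Christoffel-Darboux (CD) kernel, and they used it to follow the transition to chaos in a cavity flow. Their analysis twice meets the \emph{Szeg\H o condition} $\int\log\rho_f>-\infty$. It is the hypothesis of the convergence theorem for the CD kernel~\cite{MNT}, which they enforce by adding Lebesgue measure to $\mu_f$, and it reappears as a sufficient condition in their discussion of the Hankel Dynamic Mode Decomposition (DMD) of~\cite{AM}. This leaves open what chaos actually implies about $\mu_f$.

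The general answer available so far is weak. By the Rokhlin-Sinai theorem~\cite{RS}, an observable of positive entropy has a nonzero density, but this density may vanish on an arc, even for a continuous observable of the cat map. The Szeg\H o condition is immediate when correlations decay exponentially, because $\rho_f$ is then analytic, and it is classical for finite-valued observables. Neither hypothesis is available for a typical measurement of a fluid. In the opposite direction, Koltai and Kunde~\cite{KK} showed that linear prediction from delays is asymptotically exact for a topologically large class of measure-preserving maps and $L_2$ observables. Entropy bounds on the dimension of DMD models appear in~\cite{HH}.

We prove that for $C^{1+\beta}$ maps (with compact derivative in infinite dimension) and H\"older scalar observables, positive entropy alone forces the Szeg\H o condition. We then prove that, over all such systems and invariant measures, it forces nothing else. The second statement comes from a realization theorem for finite-valued processes. Borichev, Sodin and Weiss~\cite{BSW} showed that the spectral measure of an aperiodic finite-valued process can have neither a gap nor a sufficiently deep exponential zero, and they asked for further restrictions. Our theorem settles this question for processes of positive entropy when the finite alphabet is not prescribed.

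The first proof shows that, when the Szeg\H o condition fails, there are exact linear predictors that ignore every perturbation decaying exponentially into the past. The observable is then constant along unstable manifolds and has zero entropy. For diffeomorphisms this last implication is due to Ledrappier and Young~\cite{LY}. The second proof is a form of noise-shaping quantization~\cite{GC,DD,Gu}. To keep the quantizer bounded for an arbitrary log-integrable noise profile, we adapt an idea from the recent solution of the Koml\'os problem by Guo, Fang and Lu~\cite{GFL}.

\section{Problem statement}
We study a system $x^+=T(x)$ of the following kind.

\begin{assumption}\label{as}
The set $\Xc$ is a compact subset of a separable real Banach space $\Bc$. The map $T$ is Fr\'echet differentiable on a neighborhood of $\Xc$, with a bounded $\beta$-H\"older derivative for some $\beta\in(0,1]$. Moreover $T(\Xc)=\Xc$, the operator $DT(x)$ is compact for each $x\in\Xc$, and $\nu$ is a $T$-invariant Borel probability measure on $\Xc$.
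\end{assumption}

This covers all $C^{1+\beta}$ maps of closed manifolds: embed the manifold $M$ in $\Rb^n$, compose $T$ with a smooth retraction, and take $\Xc=\bigcap_n T^nM$. Since $T$ need not be invertible, we work on the compact space of orbits
\[
\Omega=\{x=(x_n)_{n\in\Zb}\in\Xc^{\Zb}: x_{n+1}=T(x_n)\}
\]
with the shift $S$. The unique invariant lift of $\nu$ is again denoted by $\nu$. The Koopman operator is $Ug=g\circ S$, and an observable $f:\Xc\to\Cb$ is identified with $x\mapsto f(x_0)$.

\subsection{Spectral measures}
A \emph{process} is a strictly stationary sequence $Y=(Y_n)_{n\in\Zb}$ of square integrable random variables. Its spectral measure $\mu_Y$ on $\Rb/\Zb$ is defined by
\[
\Eb\, Y_k\bar Y_0=\int e^{i2\pi k\theta}\,d\mu_Y(\theta),\qquad k\in\Zb .
\]
With $\hat a(\theta)=\sum_n a_ne^{-i2\pi n\theta}$, the filtered process $a*Y$ has spectral measure $|\hat a|^2\mu_Y$. We write $\mu_f$ for the spectral measure of $(f(x_n))_n$ and $\rho_f$ for the density of its absolutely continuous part. A finite positive measure with Lebesgue decomposition $\mu=\rho\,d\theta+\mu_{\rm s}$ is a \emph{Szeg\H o measure} if
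\begin{equation}\label{eq:szego}
\int_0^1\log\rho(\theta)\,d\theta>-\infty .
\end{equation}

\subsection{Chaotic observables}
Let $h(f)$ be the Kolmogorov-Sinai entropy of the process $(f(x_n))_n$. Thus $h(f)$ is the supremum of the entropy rates $h(S,\alpha)$ over finite-valued Borel functions $\alpha$ of this sequence. We call $f$ \emph{chaotic} if $h(f)>0$.

The non-chaotic observables are those measurable with respect to the Pinsker sigma algebra (see, e.g.,~\cite{Gl}), so they form a closed linear subspace of $L_2(\nu)$. Lipschitz functions generate the Borel sets of $\Xc$. Hence, whenever $(T,\nu)$ has positive entropy, the chaotic observables are open and dense in every H\"older space. For a K-system, every observable that is not almost surely constant is chaotic.

The rest of the paper establishes:
\begin{enumerate}
\item Under Assumption~\ref{as}, every chaotic H\"older observable satisfies~(\ref{eq:szego}).
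\item Every Szeg\H o measure arises in this way.
\item The consequences for the CD kernel and for Hankel DMD.
\end{enumerate}

\section{Necessity of the Szeg\H o condition}

\begin{theorem}[Chaos is broadband]\label{thm:main}
If Assumption~\ref{as} holds and $f:\Xc\to\Cb$ is H\"older continuous and chaotic, then $\mu_f$ is a Szeg\H o measure. In particular, $\rho_f>0$ almost everywhere.
\end{theorem}

For $x,y\in\Omega$ we write $x\sim y$ if $\|x_{-k}-y_{-k}\|=O(e^{-\delta k})$ as $k\to\infty$ for some $\delta>0$. This relation is invariant under $S$.

\subsection{Prediction filters}
The following lemma is an elementary instance of the splitting phenomenon in weighted polynomial approximation; see~\cite{Kr}. We write $\delta_k$ for the $k$-th coordinate vector.

\begin{lemma}\label{lem:filter}
If $\mu$ is not a Szeg\H o measure, then there are finitely supported sequences $q^j=(q^j_k)_{k\ge0}$ such that
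\[
\int|\hat q^j|^2\,d\mu\le 2^{-j}\qquad\text{and}\qquad
\lim_{j\to\infty}\sum_{k\ge0}|(q^j-\delta_0)_k|\,r^k=0\quad\text{for every } r\in(0,1).
\]
\end{lemma}
\begin{proof}
Fix $r\in(0,1)$. We claim that the vectors $(e^{-i2\pi k\theta},r^k\delta_k)$, $k\ge0$, span a dense subspace of $L_2(\mu)\oplus\ell_2$. Let $(g,b)$ annihilate them under the bilinear pairing. Then the Fourier coefficients $c_k=\int e^{-i2\pi k\theta}g\,d\mu$ are bounded and satisfy $c_k=-r^kb_k$ for $k\ge0$. Hence
\[
\Psi(z)=\sum_{k\in\Zb}c_kz^{-k}
\]
is analytic for $r<|z|<1$, and the part of the sum with $k\ge0$ is analytic across the unit circle. Applying the theorem of F.~and M.~Riesz to the remaining part, we find that $g\mu=g\rho\,d\theta$ and that $\Psi(te^{-i2\pi\theta})\to g\rho$ in $L_1$ as $t\uparrow1$.

Suppose that $\Psi\not\equiv0$. Then $\int\log|\Psi(te^{-i2\pi\theta})|\,d\theta$ is a finite convex function of $\log t$, so it is bounded below as $t\uparrow 1$. The integrals of $\log^+|\Psi|$ are bounded, and therefore so are those of $\log^-|\Psi|$. By Fatou's lemma $\log|g\rho|$ is integrable. But then
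\[
\log\rho=2\log|g\rho|-\log(|g|^2\rho)\ge2\log|g\rho|-|g|^2\rho
\]
gives~(\ref{eq:szego}), contrary to the hypothesis. So all $c_k$ vanish, whence $g=0$ and $b=0$. This proves the claim.

Take $r_j\uparrow1$ and use the claim with $r=r_j$ to approximate $(0,\delta_0)$ within $2^{-j}$. The second assertion of the lemma follows from the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Entropy and exponentially asymptotic orbits}
For diffeomorphisms, the next proposition is contained in~\cite[Theorem~B]{LY}; see~\cite{Br} for $C^{1+\beta}$ regularity and~\cite{BY,Pe} for entropy theory in Banach spaces. We give a direct proof under Assumption~\ref{as}, using a partition of the type introduced by Ma\~n\'e~\cite{Ma2} and two known facts.

First, $\Xc$ has finite upper box dimension~\cite{Ma1}. So there are constants $C,D$ and, for each $k\ge0$, a Borel partition $Q_k$ of $\Xc$ into at most $Ce^{Dk}$ sets of diameter at most $e^{-k}$.

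Second, let $\nu$ be ergodic. The multiplicative ergodic theorem~\cite[Theorem~2.10]{GTQ} provides $\lambda>0$ and a measurable splitting $\Bc=E^u(x)\oplus E^{cs}(x)$ into closed subspaces, with $0\le\dim E^u<\infty$. The operator $DT(x_0)$ maps each of them into the corresponding subspace at $Sx$, and almost surely
\begin{equation}\label{eq:met}
\liminf_{n\to\infty}\frac1n\log\inf_{v\in E^u(x),\,\|v\|=1}\|DT^n(x_0)v\|>\lambda,\qquad
\limsup_{n\to\infty}\frac1n\log\|DT^n(x_0)|_{E^{cs}(x)}\|\le0 .
\end{equation}
If there is no positive exponent, we take $E^u=\{0\}$ and $\lambda=1$.

\begin{proposition}\label{prop:entropy}
Let Assumption~\ref{as} hold, let $\alpha:\Omega\to\{1,\dots,l\}$ be Borel, and let $\Omega_0$ be an invariant Borel set of full measure. If $\alpha(x)=\alpha(y)$ whenever $x,y\in\Omega_0$ and $x\sim y$, then $h(S,\alpha)=0$.
\end{proposition}
\begin{proof}
The set $\Omega_0$ has full measure for almost every ergodic component, and $h(S,\alpha)$ is the average of its values over the components. So we may assume that $\nu$ is ergodic, and also that it is not carried by a periodic orbit. Fix $\epsilon\in(0,\lambda)$.

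\emph{Step 1: a cone condition.} For $x,y\in\Omega$ put $v_n=y_n-x_n$. By compactness there is $L\ge e$ such that $\|DT\|\le L$ on $\Xc$ and
\[
\|v_{n+1}\|\le L\|v_n\|,\qquad \|v_{n+1}-DT(x_n)v_n\|\le L\|v_n\|^{1+\beta}.
\]
Summing the errors gives, for $R\ge1$,
\begin{equation}\label{eq:lin}
\|v_R-DT^R(x_0)v_0\|\le RL^{2R}\|v_0\|^{1+\beta}\le L^{3R}\|v_0\|^{1+\beta}.
\end{equation}
By~(\ref{eq:met}) there are a set $\Gamma$ of positive measure and constants $\ell\ge1$ and $R_0$ with the following properties. On $\Gamma$ both projections of the splitting have norm at most $\ell$. For $x\in\Gamma$ and $n\ge R_0$, the operator $DT^n(x_0)$ expands $E^u(x)$ by at least $2e^{\lambda n}$ and has norm at most $\frac12e^{\epsilon n}$ on $E^{cs}(x)$. By aperiodicity we may shrink $\Gamma$ so that its first return time $R$ is at least $R_0$.

Decompose $v_n=v_n^u+v_n^{cs}$ according to the splitting at $S^nx$ and put $|v_n|=\max(\|v_n^u\|,\|v_n^{cs}\|)$. Then $\frac12\|v_n\|\le|v_n|\le\ell\|v_n\|$ when $S^nx\in\Gamma$. Choose $a$ with $4\ell L^3e^{-a\beta}\le1$. If $x\in\Gamma$, $R=R(x)$ and $\|v_0\|\le e^{-aR}$, then~(\ref{eq:lin}) yields
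\[
\|v_R^u\|\ge2e^{\lambda R}\|v_0^u\|-\tfrac12|v_0|,\qquad
\|v_R^{cs}\|\le\tfrac12e^{\epsilon R}\|v_0^{cs}\|+\tfrac12|v_0|\le e^{\epsilon R}|v_0|.
\]
Call $v_n$ \emph{unstable} if $\|v_n^u\|\ge\|v_n^{cs}\|$. We have shown:
\begin{itemize}
\item[(i)] if $v_0$ is unstable, then so is $v_R$, and $|v_R|\ge e^{\lambda R}|v_0|$;
\item[(ii)] if $v_R$ is not unstable, then $|v_R|\le e^{\epsilon R}|v_0|$.
\end{itemize}

\emph{Step 2: a partition.} Let $P(x)$ record $\alpha(x)$, whether $x\in\Gamma$, and, if so, both $R(x)$ and the element of $Q_{aR(x)}$ containing $x_0$. Since $\int_\Gamma R\,d\nu=1$, the Shannon entropy $H(P)$ is finite. For an interval $I$ of integers write $P_I=(P\circ S^n)_{n\in I}$, and similarly $\alpha_I$.

Let $J\le s\le t$. Suppose that
\begin{equation}\label{eq:pair}
P_{[0,s]}(x)=P_{[0,s]}(y),\qquad\|v_0\|\le e^{-3\epsilon t},\qquad
x\text{ visits }\Gamma\text{ in both }[0,J]\text{ and }[s-J,s].
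\end{equation}
Let $\tau_0<\dots<\tau_p$ be the visits in $[0,s]$, with return times $R_i$. Then $\|v_{\tau_i}\|\le e^{-aR_i}$, so $|v_{\tau_i}|\le1$ and Step~1 applies at each visit. If $v_{\tau_i}$ is unstable, then (i) gives $|v_{\tau_i}|\le e^{-\lambda(\tau_p-\tau_i)}$. Otherwise no earlier $v_{\tau_{i'}}$ is unstable, and (ii) gives $|v_{\tau_i}|\le e^{\epsilon t}|v_{\tau_0}|\le\ell L^Je^{-2\epsilon t}$. For $\tau_i\le n<\tau_i+R_i$ we have $\|v_n\|\le L^{R_i}\|v_{\tau_i}\|\le\|v_{\tau_i}\|^{1/2}$, since $a\ge2\log L$. Therefore
\begin{equation}\label{eq:decay}
\|v_n\|\le C_J\big(e^{-\lambda(s-n)/2}+e^{-\epsilon t}\big),\qquad J\le n\le s,
\end{equation}
with $C_J$ independent of $s,t,x,y$.

\emph{Step 3: counting information.} Fix $m\ge1$, and then $\eta>0$ with $\log2+3\eta m\log l\le1$. Choose $J$ so that an orbit misses $\Gamma$ during $[0,J]$ with probability less than $\eta$. By Lusin's theorem there is a compact set $\Lambda\subset\Omega_0$ with $\nu(\Lambda)>1-\eta$ on which $\alpha_{[1,m]}$ is continuous.

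There is $s_0\ge J$ such that, for all $t\ge s\ge s_0$, conditions~(\ref{eq:pair}) and $S^sx,S^sy\in\Lambda$ imply $\alpha_{(s,s+m]}(x)=\alpha_{(s,s+m]}(y)$. Otherwise, take a limit point $(x',y')\in\Lambda^2$ of pairs $(S^sx,S^sy)$ violating this, with $s\to\infty$. Then $\alpha_{[1,m]}(x')\ne\alpha_{[1,m]}(y')$, while $x'\sim y'$ by~(\ref{eq:decay}). This contradicts the hypothesis.

Let $Q$ denote the element of $Q_{3\epsilon t}$ containing $x_0$. For $s_0\le s\le t$ we have shown that $\alpha_{(s,s+m]}$ is a function of $(P_{[0,s]},Q)$ outside a set of measure at most $3\eta$. By Fano's inequality, $H(\alpha_{(s,s+m]}\mid P_{[0,s]},Q)\le1$. On the other hand, the mutual information satisfies
\[
I(\alpha_{(s,s+m]};P_{[0,s]})\le I(P_{(s,s+m]};P_{[0,s]})\le\kappa_m:=H(P_{[1,m]})-m\,h(S,P),
\]
and $\kappa_m=o(m)$. Consequently
\[
I(P_{(s,s+m]};Q\mid P_{[0,s]})\ge I(\alpha_{(s,s+m]};Q\mid P_{[0,s]})\ge m\,h(S,\alpha)-\kappa_m-1 .
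\]
Sum over $s=s_0,s_0+m,\dots\le t$. By the chain rule the left-hand sides add up to at most $H(Q)\le3D\epsilon t+\log C$. Dividing by $t$ and letting $t\to\infty$ gives
\[
h(S,\alpha)\le3D\epsilon+(\kappa_m+1)/m .
\]
The partition $P$ does not depend on $m$, so we may let $m\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\mu_f$ is not a Szeg\H o measure, and take $q^j$ from Lemma~\ref{lem:filter}. The function $\sum_kq^j_kf(x_{n-k})$ has squared $L_2(\nu)$ norm at most $2^{-j}$. So there is an invariant Borel set $\Omega_0$ of full measure on which it tends to zero for every $n$.

Let $x,y\in\Omega_0$ with $x\sim y$, and put $g_n=f(x_n)-f(y_n)$. Then $\sum_kq^j_kg_{n-k}\to0$. Since $f$ is H\"older, $g_{n-k}$ decays exponentially in $k$, so by Lemma~\ref{lem:filter} the same sums tend to $g_n$. Hence $f(x_n)=f(y_n)$ for all $n$. Proposition~\ref{prop:entropy} now applies to every finite-valued Borel function of $(f(x_n))_n$ and gives $h(f)=0$.
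\end{proof}

\subsection{Continuous time}
Sampling folds the frequency axis onto a circle and could hide a gap. The next result shows that there is none to hide.

\begin{theorem}\label{thm:flow}
In the setting of Theorem~\ref{thm:main}, let $T$ be the time-one map of a jointly continuous, $\nu$-preserving semiflow $T_t$ on $\Xc$, with $T_t$ uniformly Lipschitz for $t\in[0,1]$. Let $\varrho$ be the density of the absolutely continuous part of the spectral measure $\mu$ on $\Rb$ of the signal $f(T_tx)$. Then $\log\varrho$ is integrable on every bounded interval.
\end{theorem}
\begin{proof}
Suppose not, and fix $\delta>0$. We claim that the pairs $(\int q(t)e^{-i\omega t}dt,\ qe^{-\delta t})$ with $q\in C_c(0,\infty)$ are dense in $L_2(\mu)\oplus L_1(0,\infty)$. If $(g,b)$ annihilates them, then $c(t)=\int e^{-i\omega t}g\,d\mu$ equals $-b(t)e^{-\delta t}$ for almost every $t>0$, where $b$ is bounded. So
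\[
\Psi(\omega-iy)=\int_{\Rb} c(t)e^{i\omega t+yt}\,dt
\]
is analytic for $0<y<\delta$. For $y<\delta/2$ it differs by $O(y)$ from $2\pi$ times the Poisson integral of $g\mu$. Thus $|\Psi|$ has a harmonic majorant in each small half-disc based on $\Rb$, and $\Psi$ has boundary values $2\pi g\varrho$. If $\Psi\not\equiv0$, then $\log|g\varrho|$ is locally integrable, and so is $\log\varrho$ as in Lemma~\ref{lem:filter}. Hence $\Psi\equiv0$, which proves the claim.

Extend the orbits in $\Omega$ to real times by $x_{n+t}=T_tx_n$. For each rational $\delta>0$ and each $k$ in a countable dense subset of $C_c(0,\infty)$, the claim gives functions $q^j$ such that $(q^j-k)e^{-\delta t}\to0$ in $L_1$ and $\int q^j(t)f(x_{n-t})\,dt\to0$ almost surely for every $n$. So for all $x\sim y$ in an invariant set of full measure,
\[
\int k(t)\big(f(x_{n-t})-f(y_{n-t})\big)\,dt=0
\]
for all these $k$ and all $n$. By continuity $f(x_n)=f(y_n)$, and Proposition~\ref{prop:entropy} gives $h(f)=0$, a contradiction.
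\end{proof}

\section{Realization of a given spectral measure}

\begin{theorem}[Finite-valued realization]\label{thm:real}
Every Szeg\H o measure $\mu=\rho\,d\theta+\mu_{\rm s}$ is the spectral measure of a process $Y$ that takes finitely many complex values and has entropy at least $\log2$. If $\mu_{\rm s}$ is the spectral measure of a bounded ergodic process $Z$, in particular if $\mu_{\rm s}=0$, then $Y$ can be chosen ergodic. If in addition $Z$ is real and $\rho$ is even, then $Y$ can be chosen real.
\end{theorem}

\begin{corollary}[Classification]\label{cor:class}
The spectral measures of chaotic H\"older observables of systems satisfying Assumption~\ref{as} are exactly the Szeg\H o measures. If $\nu$ is required to be ergodic, the densities $\rho_f$ that occur are exactly the integrable $\rho\ge0$ satisfying~(\ref{eq:szego}). In both cases it suffices to use $C^\infty$ observables of iterates of the cat map.
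\end{corollary}
\begin{proof}
Necessity is Theorem~\ref{thm:main}. Conversely, take $Y$ from Theorem~\ref{thm:real}. The cat map has a transverse homoclinic point, so some iterate has a compact invariant set on which it is conjugate to the full shift over the alphabet of $Y$~\cite{KH}. Transport the law of $Y$ to this set. The function $Y_0$ is locally constant there and extends to a $C^\infty$ function on the torus.
\end{proof}

We construct $Y$ by rounding a bounded signal to a lattice. The rounding error must be bounded, and its spectrum must fit under $\rho$, whose zeros may be very deep and very irregular. To obtain $\mu$ exactly, that spectrum must also be known before the signal is chosen.

\subsection{Sums of processes}
\begin{lemma}\label{lem:sum}
Let $X^1,X^2,\dots$ be jointly stationary and pairwise independent, with $\sum_i\|X^i\|_\infty<\infty$. Suppose that at most one of the measures $\mu_{X^i}$ has atoms. Then $\sum_iX^i$ has spectral measure $\sum_i\mu_{X^i}$. If each $X^i$ is ergodic, the same holds under almost every ergodic component of the joint law.
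\end{lemma}
\begin{proof}
Fix $i\ne j$ and $k$. The moments of the spectral measure of $W_n=X^i_{n+k}\bar X^j_n$ are $m^i_n\bar m^j_n$, where $m^i_n$ are the moments of $\mu_{X^i}$. By Wiener's lemma their Ces\`aro means tend to zero, so the ergodic averages of $W$ tend to zero. Thus $W_0$ has mean zero under the joint law and under almost every component. An ergodic $X^i$ keeps its law under almost every component. Expanding the correlations of the sum finishes the proof.
\end{proof}

\subsection{Lattice points in convex bodies}
For a bounded open convex set $K\subset\Rb^N$ and $c\in(0,\infty)^N$, let
\[
\lambda_c(K)=\inf\Big\{\sum_nc_n\int|\partial_n\phi|^2\,ds:\ \phi\in C_c^\infty(K),\ \int\phi^2\,ds=1\Big\},
\]
with $\lambda_c(\emptyset)=\infty$. After a diagonal change of variables this is the first Dirichlet eigenvalue. Hence it does not increase under Steiner symmetrization in a coordinate direction~\cite{PS}, and it is convex under Minkowski combinations~\cite[Theorem~6.2]{BL}. Call $K$ \emph{wide} if $\lambda_c(K)\le\frac1{16}\sum_nc_n$ for all $c$.

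The next lemma follows the induction on long fibers of Banaszczyk and Szarek~\cite{BS}. The idea of passing a directional energy bound to a section of the Steiner symmetral is taken from~\cite{GFL}; quadratic energies are used in that framework in~\cite{AS}.

\begin{lemma}\label{lem:cover}
Let $K$ be wide and let $\mathbf D$ be a real lower triangular matrix with all diagonal entries equal to $d_0>0$. Then for each $u\in\Rb^N$ there is $s\in K$ with $\mathbf Ds\in u+d_0\Zb^N$.
\end{lemma}
\begin{proof}
A wide interval has length at least $4\pi$, which settles $N=1$. For $N>1$, let $K_t$ be the set of $y\in\Rb^{N-1}$ above which the fiber of $K$ has length greater than $2|t|$. These are the sections of the Steiner symmetral $K^*$, which is open and convex. It suffices to show that $K_{1/2}$ is wide. Indeed, the first $N-1$ congruences can then be solved in $K_{1/2}$ by induction, and a fiber longer than $1$ contains a solution of the last one.

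Fix $c'=(c_1,\dots,c_{N-1})$, and put $A=\frac1{16}\sum_{n<N}c_n$ and $G(t)=\lambda_{c'}(K_t)$. The function $G$ is even and convex, so it is minimal at $0$. For every $c_N>0$,
\begin{equation}\label{eq:steiner}
G(0)\le\lambda_c(K^*)\le\lambda_c(K)\le A+c_N/16 .
\end{equation}
Hence $G(0)\le A$. Suppose that $G(1/2)>A$. Choose a finite $A_1\in(A,G(1/2)]$ and put $b=2(A_1-G(0))>0$. Convexity gives $G(t)\ge G(0)+b|t|$ for $|t|\ge1/2$. So for all $t$,
\[
G(t)\ge G(0)+b(|t|-\tfrac12)=A_1+b(|t|-1).
\]
If $\psi\in C_c^\infty(\Rb)$ and $\|\psi\|_2=1$, then $\|\psi\|_\infty^2\le\|\psi'\|_2$ and $\int|t|\psi^2\ge1/(4\|\psi\|_\infty^2)$. Therefore
\[
\int\big(8|\psi'|^2+|t|\psi^2\big)\,dt\ge\min_{x>0}\Big(8x^2+\frac1{4x}\Big)=\frac32 .
\]
Take $c_N=8b$. For a test function on $K^*$, apply the bound on $G$ in each horizontal section and the last inequality on each vertical line. This gives $\lambda_c(K^*)\ge A_1-b+\frac32b=A_1+c_N/16$, contradicting~(\ref{eq:steiner}).
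\end{proof}

To verify wideness we use the standard Gaussian measure $\gamma$ on $\Rb^N$.

\begin{lemma}\label{lem:gauss}
Let $F_i$ be finitely many seminorms on $\Rb^N$, let $R_i>0$, and put $p_i=\gamma(F_i>R_i)$. Suppose that
\begin{equation}\label{eq:cost}
\sum_i\frac{p_i}{1-p_i}\,F_i(\delta_n)^2\le\frac12\qquad\text{for each }n .
\end{equation}
If the set $K=\{s:F_i(s)<4(R_i+1)\text{ for all }i\}$ is bounded, then it is wide.
\end{lemma}
\begin{proof}
For a nonempty open convex set $B$, define $\lambda_c^\gamma(B)$ as above with $d\gamma$ in place of $ds$. The stationary Ornstein-Uhlenbeck process with generator $\sum_nc_n(\partial_n^2-s_n\partial_n)$ stays in $B$ during $[0,t]$ with probability $\exp(-t\lambda_c^\gamma(B)+o(t))$. This is because the killed semigroup has discrete spectrum and a nonnegative ground state.

Royen's Gaussian correlation inequality~\cite{Ro} states that symmetric convex events of a centered Gaussian vector are positively correlated. It extends by time discretization to the events of staying in the sets $B_i=\{F_i<R_i+1\}$. Hence $B=\bigcap_iB_i$ satisfies $\lambda_c^\gamma(B)\le\sum_i\lambda_c^\gamma(B_i)$.

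Use the test function $\phi_i=\min(1,(R_i+1-F_i)_+)$ on $B_i$. It satisfies $|\partial_n\phi_i|\le F_i(\delta_n)I_{\{F_i>R_i\}}$ almost everywhere and $\int\phi_i^2\,d\gamma\ge1-p_i$. So~(\ref{eq:cost}) gives $\lambda_c^\gamma(B)\le\frac12\sum_nc_n$. Writing $\gamma$ also for the Gaussian density, integration by parts shows that
\[
\int|\partial_n(\phi\sqrt\gamma)|^2\,ds=\int\Big(|\partial_n\phi|^2+\Big(\frac12-\frac{s_n^2}4\Big)\phi^2\Big)\,d\gamma .
\]
Thus $\lambda_c(B)\le\sum_nc_n$, and $K=4B$ is wide by scaling.
\end{proof}

\subsection{The rounding noise}
\begin{proposition}\label{prop:noise}
Let $w$ be even, with $0\le w\le1$ and $\log w$ integrable, and put $d_0=\exp(\frac12\int\log w)$. There is a real ergodic process $e$ such that $|e_n|\le16$, $\mu_e\le64\,w\,d\theta$, and the variables $e_n\bmod d_0$ are independent and uniformly distributed.
\end{proposition}
\begin{proof}
Let $d=(d_k)_{k\ge0}$ be the Taylor coefficients of the outer function with modulus $\sqrt w$. They are real, $|\hat d|^2=w$, and $d_0$ is as in the statement. Enumerate as $a^1,a^2,\dots$ the nonzero finitely supported sequences with entries in $\mathbb Q+i\mathbb Q$. Put $\sigma_j^2=\|a^j*d\|_2^2=\int|\hat a^j|^2w\,d\theta>0$.

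For a real sequence $s$ supported in $[-N,N]$, set $e=d*s$. We apply Lemma~\ref{lem:gauss} to two families of seminorms of $s$. The first consists of $|e_m|$ for $|m|\le N$, with threshold $R=3$. Since $\|d\|_2\le1$, Chebyshev's inequality gives $p\le1/9$. So this family contributes at most $1/8$ to~(\ref{eq:cost}). It also makes $K$ bounded.

The second family consists of
\[
F_{j,m}=\Big(\sum_{n=m+1}^{m+L_j}|(a^j*e)_n|^2\Big)^{1/2},\qquad j\le N,\quad|m|\le N,
\]
with thresholds $R_j=\frac32\sigma_j\sqrt{L_j}$ and integers $L_j$ to be chosen. The Gaussian mean of $F_{j,m}$ is at most $\sigma_j\sqrt{L_j}$, and its Lipschitz constant is at most $\|a^j\|_1$. By Gaussian concentration it exceeds $R_j$ with probability at most
\[
\bar p_j=\exp\big(-\sigma_j^2L_j/(8\|a^j\|_1^2)\big).
\]
Moreover $\sum_mF_{j,m}(\delta_n)^2\le L_j\sigma_j^2$ for each $n$. Choose $L_j$, independently of $N$, so that $L_j\sigma_j^2\,\bar p_j/(1-\bar p_j)\le2^{-j-2}$ and $\sigma_j\sqrt{L_j}\ge2$. Then~(\ref{eq:cost}) holds.

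Let $\mathcal K$ be the compact shift-invariant set of all $e\in[-16,16]^{\Zb}$ with
\begin{equation}\label{eq:window}
\sum_{n=m+1}^{m+L_j}|(a^j*e)_n|^2\le64L_j\sigma_j^2\qquad\text{for all }j,m .
\end{equation}
Given $u\in(\Rb/d_0\Zb)^{\Zb}$, Lemmas~\ref{lem:cover} and~\ref{lem:gauss} provide, for each $N$, a sequence $e$ that is congruent to $u$ and bounded by $16$ on $[-N,N]$, and that satisfies~(\ref{eq:window}) for $j,|m|\le N$. A limit point as $N\to\infty$ lies in $\mathcal K$ and is congruent to $u$ everywhere.

Thus reduction modulo $d_0$ is a continuous factor map of $\mathcal K$ onto $(\Rb/d_0\Zb)^{\Zb}$. Haar measure is ergodic for the shift, so it lifts to an ergodic measure on $\mathcal K$. Let $e$ have this law. Taking expectations in~(\ref{eq:window}) gives $\int|\hat a^j|^2d\mu_e\le64\int|\hat a^j|^2w\,d\theta$. The functions $|\hat a^j|^2$ are dense among the nonnegative continuous functions, so $\mu_e\le64\,w\,d\theta$.
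\end{proof}

\subsection{The bounded signal}
The following statement is in the spirit of the de Leeuw-Kahane-Katznelson theorem~\cite{dLKK}, and it is likewise proved by a geometric iteration.

\begin{proposition}\label{prop:bounded}
For every integrable $r\ge0$ there is a bounded ergodic process $X$ with $\mu_X=r\,d\theta$. If $r$ is even, $X$ can be chosen real.
\end{proposition}
\begin{proof}
\emph{Step 1: a sequence localized in time and frequency.} Let $E\subset\Rb/\Zb$ be symmetric with measure $|E|>0$, and let $\chi$ be a positive $L$-periodic sequence. Let $\xi_n$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Put $V_n=\chi_n\xi_n$ and $V(a)=\sum_na_nV_n$ for $a\in\ell_2$. Let $\mathcal O$ be the sigma algebra generated by the $V(a)$ with $a$ real and $\hat a=0$ on $E$. Define
\[
W_n=V_n-\Eb[V_n\mid\mathcal O].
\]
Then $\Eb W_n=0$ and $|W_n|\le2\chi_n$, and shifting $\xi$ by $L$ shifts $W$ by $L$. For complex $a\in\ell_2$ we have $\Eb|\sum a_nW_n|^2\le\sum\chi_n^2|a_n|^2$, and $\sum a_nW_n=0$ if $\hat a=0$ on $E$. So, after a uniformly random shift modulo $L$, the sequence $W$ is stationary and has a spectral density bounded by $I_E$ times the mean of $\chi^2$.

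We bound the variance from below by the van Trees argument~\cite{vT}. Let $v$ be the real sequence with $\hat v=I_E$, so that $v_0=\|v\|_2^2=|E|$. Put
\[
\Sigma=\sum_nv_{n-m}\,\chi_n^{-1}\,\pi\tan(\pi\xi_n/2),\qquad
\Eb\Sigma^2=\pi^2\sum_nv_{n-m}^2\chi_n^{-2}.
\]
For smooth compactly supported $\Phi$, integration by parts in each $\xi_n$ gives
\[
\Eb\big[\Sigma\,\Phi(V(a^1),\dots,V(a^k))\big]=\sum_i\langle a^i,v_{\cdot-m}\rangle\,\Eb\,\partial_i\Phi .
\]
This vanishes when all $\hat a^i$ vanish on $E$, so $\Sigma$ is orthogonal to $L_2(\mathcal O)$. Hence $\Eb[\Sigma W_m]=\Eb[\Sigma V_m]=|E|$, and the Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:vantrees}
\Eb W_m^2\ge\frac{|E|^2}{\pi^2\sum_nv_{n-m}^2\chi_n^{-2}} .
\end{equation}

\emph{Step 2: a fixed fraction of the mass.} We show that there are absolute constants $C_0,c_0>0$ and an ergodic process $X$ with
\begin{equation}\label{eq:fraction}
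\mu_X\le r\,d\theta,\qquad\|X\|_\infty^2\le C_0\int r,\qquad\Eb|X_0|^2\ge c_0\int r .
\end{equation}
We may assume that $\int r=1$. Divide the circle into $N$ equal arcs $A_j$ centered at $j/N$. Put $p_j=\int_{A_j}r$, let $r_N=Np_j$ on $A_j$, and set
\[
E_j=\{\varphi\in[-\tfrac14,\tfrac14]:\ r((j\pm\varphi)/N)\ge Np_j/2\text{ for both signs}\}.
\]
Since $r_N\to r$ in $L_1$, we can fix $N$ so that
\[
\sum_jp_j|E_j|\ge\frac12-2\int_{\{r<r_N/2\}}r_N\ge\frac12-4\|r-r_N\|_1\ge\frac14 .
\]
Discard the indices with $p_j|E_j|=0$. For large $L$, choose disjoint intervals of integers $J_j\subset[0,L)$ of lengths $\lfloor p_jL\rfloor$. Let $\chi^j$ equal $1$ on $J_j+L\Zb$ and $p_j$ elsewhere. Then $\sum_j\chi^j_n\le2$, and the mean of $(\chi^j)^2$ is at most $2p_j$.

Construct independent sequences $W^j$ from $(E_j,\chi^j)$ as in Step~1. Their spectral densities satisfy $\rho_j\le2p_jI_{E_j}$. By~(\ref{eq:vantrees}), $\Eb(W^j_m)^2\ge|E_j|/(2\pi^2)$ for every $m\in J_j$ whose distance from the ends of $J_j$ exceeds a constant independent of $L$. So for large $L$ we have $\int\rho_j\ge p_j|E_j|/(4\pi^2)$.

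Fix a Schwartz function $\psi$ on $\Rb$ whose Fourier transform equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Put $k^j_n=\psi(n/N)e^{i2\pi nj/N}$ and
\[
X_n=\frac12\sum_j\sum_mW^j_m\,k^j_{n+\tau-Nm},
\]
where $\tau$ is independent of the $W^j$ and uniform on $\{0,\dots,NL-1\}$. This process is a factor of the tower of height $NL$ over a Bernoulli shift, so it is ergodic. Since $\sum_j|W^j_m|\le4$, it is bounded by $2\sup_t\sum_m|\psi(t-m)|$.

The terms with different $j$ are uncorrelated. Placing $W^j$ on $N\Zb$ and shifting by $\tau$ produces the spectral density $N^{-1}\rho_j(N\theta)$. By Poisson summation, $\hat k^j(\theta)=N\hat\psi(N\theta-j)$ on $A_j$ and $\hat k^j=0$ elsewhere. So $X$ has spectral density $\frac14N\rho_j(N\theta)$ on $A_j$. This is at most $r(\theta)$ by the definition of $E_j$. The total mass is $\frac14\sum_j\int\rho_j\ge1/(64\pi^2)$, which proves~(\ref{eq:fraction}).

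\emph{Step 3: iteration.} Subtract the density of $X$ from $r$, apply~(\ref{eq:fraction}) to the remainder, and continue. The remaining masses decay geometrically. We obtain ergodic processes with summable sup norms whose densities add up to $r$. Take them independent, add them, and pass to an ergodic component using Lemma~\ref{lem:sum}.

If $r$ is even, the spectral measures of ${\rm Re}\,X$ and ${\rm Im}\,X$ add up to $r\,d\theta$. Applying Lemma~\ref{lem:sum} to independent copies of these two processes gives a real one.
\end{proof}

\subsection{Rounding the signal}
The last step is a variant of dithered quantization~\cite{GSt}. It uses the fact that three uniform variables on a compact abelian group can have a prescribed sum and still be pairwise independent.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:real}]
Apply Proposition~\ref{prop:noise} to $w(\theta)=\min(1,\rho(\theta),\rho(-\theta))$, and divide the resulting process by $20$. With $\Delta=d_0/20$, we obtain a bounded real ergodic process $e$ whose reduction modulo $\Delta$ has Haar distribution on $(\Rb/\Delta\Zb)^{\Zb}$. It has an even spectral density $r_e$ with $6r_e\le\rho$.

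Let $Z$ be a bounded process with $\mu_Z=\mu_{\rm s}$, ergodic in the second case of the theorem. In general, if $\mu_{\rm s}$ has mass $M>0$, we can take $Z_n=\sqrt M e^{i2\pi(n\Theta+\Theta')}$ with $\Theta$ of law $\mu_{\rm s}/M$ and $\Theta'$ independent and uniform. By Proposition~\ref{prop:bounded} there is a bounded ergodic $X$ with spectral density $\rho-6r_e$. Let $b$ be a sequence of independent fair bits, and let $u^1,u^2,u^4,u^5$ have Haar distribution on $(\Rb/\Delta\Zb)^{\Zb}$. Take all these objects independent, and define $u^3,u^6$ by
\[
u^1+u^2+u^3\equiv\tfrac\Delta2\,b-{\rm Re}(Z+X),\qquad u^4+u^5+u^6\equiv-{\rm Im}(Z+X)\pmod\Delta .
\]
Given everything so far, draw $e^1,\dots,e^6$ independently, with $e^i$ following the conditional law of $e$ given $e\equiv u^i$. The joint law is stationary. Set
\[
Y=Z+X+(e^1+e^2+e^3)+i\,(e^4+e^5+e^6).
\]
This process is bounded and takes values in $\frac\Delta2\Zb+i\Delta\Zb$, so it is finite-valued. It determines $b$ through ${\rm Re}\,Y\equiv\frac\Delta2b$, so its entropy is at least $\log2$.

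Conditionally on $(Z,X,b)$, any two of the $u^i$ are independent with Haar distribution. Hence $Z,X,e^1,\dots,e^6$ are pairwise independent, and each $e^i$ has the law of $e$. Lemma~\ref{lem:sum} gives
\[
\mu_Y=\mu_{\rm s}+(\rho-6r_e)\,d\theta+6r_e\,d\theta=\mu .
\]
If $Z$ is ergodic, this identity holds under almost every ergodic component of the joint law. The law of $b$ and the congruences are also preserved, so almost every component yields the required ergodic process. In the real case, take $X$ real with density $\rho-3r_e$ and omit $e^4,e^5,e^6$.
\end{proof}

\begin{remark}[Singular parts in the ergodic case]\rm
The condition on $\mu_{\rm s}$ holds if $\mu_{\rm s}$ consists of finitely many atoms, as one sees from a rotation of a compact group. Some condition is necessary. Suppose that the atoms of $\mu$ have weights $w_j$ and locations $\theta_j$, with $1,\theta_1,\theta_2,\dots$ rationally independent, and that $Y$ is ergodic with $\mu_Y=\mu$. The corresponding unimodular eigenfunctions $\phi_j$ are independent and uniform on the circle. With suitable phases, $\Eb[Y_0\mid\phi_1,\dots,\phi_J]=\sum_{j\le J}\sqrt{w_j}\,\phi_j$. So $Y$ can be bounded only if $\sum_j\sqrt{w_j}<\infty$.
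\end{remark}

\section{Relation to the CD kernel and Dynamic Mode Decomposition}
Let $K_N$ be the CD kernel of $\mu_f$ itself, with no Lebesgue measure added. In the limit of infinite data, Hankel DMD with $N$ delays is the compression of $U$ to the span of $f,\dots,U^{N-1}f$. Its residual is
\[
\varepsilon_N=\min_{a\in\Cb^N}\Big\|U^Nf-\sum_{k<N}a_kU^kf\Big\|_{L_2(\nu)} .
\]

\begin{corollary}\label{cor:dmd}
Let Assumption~\ref{as} hold and let $f$ be H\"older continuous and chaotic. Then all moment matrices of $\mu_f$ are invertible, and
\[
\lim_{N\to\infty}\frac{N+1}{K_N(e^{i2\pi\theta},e^{i2\pi\theta})}=\rho_f(\theta)>0\qquad\text{for almost every }\theta .
\]
Moreover, $\varepsilon_N^2$ decreases to $\exp\int_0^1\log\rho_f\,d\theta>0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $\mu_f$ is a Szeg\H o measure, so it has infinite support. The first limit is~\cite[Theorem~1]{MNT}. The number $\varepsilon_N$ is the least $L_2(\mu_f)$ norm of a monic polynomial of degree $N$, so the second limit is Szeg\H o's theorem~\cite{Si}.
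\end{proof}

In particular, if the Hankel DMD residual of a H\"older observable tends to zero, that observable has zero entropy. If this happens for each member of a countable family separating the points of $\Xc$, then the system has zero entropy.

\begin{remark}\rm
We make no claim about equidistribution of the DMD eigenvalues. For $\mu_f=d\theta$ they are all zero, so the equidistribution asserted in~\cite[Corollary~3]{KPM} requires a hypothesis beyond~(\ref{eq:szego}).
\end{remark}

\section{Examples}
\subsection{Cat map}
The cat map with Lebesgue measure is a K-system, and the translates $U^n\chi$ of a nontrivial character $\chi$ are orthonormal. It shows that two hypotheses of Theorem~\ref{thm:main} are needed.

First, H\"older continuity cannot be replaced by continuity. If $\sum|a_n|<\infty$ and $a\ne0$, then $f=\sum a_nU^n\chi$ is continuous and chaotic. Its density $|\sum a_ne^{i2\pi n\theta}|^2$ can vanish on an arc.

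Second, the observable must be scalar. Take $f_1=\chi$ and $f_2=\sum_{n\ge1}U^n\chi/n!$. Both are $C^\infty$, since each $C^r$ norm of $U^n\chi$ grows only exponentially. Let $\mathcal M$ be the closed span of $U^{-k}f_1$ and $U^{-k}f_2$ for $k\ge0$. It contains $U^n\chi$ for $n\le0$. If it contains $U^n\chi$ for all $n<l$, where $l\ge1$, then it contains
\[
(k+l)!\sum_{n\ge l}\frac{U^n\chi}{(n+k)!},
\]
which tends to $U^l\chi$ as $k\to\infty$. So the entire future of the pair $(f_1,f_2)$ is linearly predictable from its past, although by Corollary~\ref{cor:dmd} neither component is predictable from its own past.

\subsection{Navier-Stokes flow}
Consider the Navier-Stokes equations on the two-dimensional torus with a steady, mean-zero, real-analytic force. On the space of mean-zero divergence-free $H^1$ fields, the time-one map is smooth, has compact derivative, and possesses a compact global attractor $\Xc$~\cite{Te}. So Assumption~\ref{as} holds for every invariant probability measure $\nu$. Let $f_\xi$ be the value of the stream function at the point $\xi$, which is a bounded linear observable.

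Suppose that $\nu$ is flow-invariant and has positive entropy. The attractor is bounded in a space of analytic functions~\cite{FT}, so $\xi\mapsto f_\xi\in L_2(\nu)$ is real-analytic. The component of $f_\xi$ orthogonal to the Pinsker subspace is not identically zero, because the $f_\xi$ separate points. It therefore vanishes only for $\xi$ in a null set. By Theorems~\ref{thm:main} and~\ref{thm:flow}, a probe at almost any location records positive spectral density at almost every frequency. This holds at any Reynolds number at which such a $\nu$ exists.

\section{Conclusion}
For $C^{1+\beta}$ systems with compact derivative, the Szeg\H o condition is exactly what positive entropy imposes on the spectral measure of a H\"older scalar observable. It is not a test for chaos in a given system: the zero-entropy map $(x_1,x_2)\mapsto(x_1+a,x_2+x_1)$ of the torus has $\mu_f=d\theta$ for $f=e^{i2\pi x_2}$. Three questions remain open here. We do not know whether Theorem~\ref{thm:main} holds for $C^1$ maps, we have not classified the singular parts that occur for ergodic measures, and our realizations use measures on horseshoes, so physical measures may obey further restrictions.

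\end{document}
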